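# Wide critical Boolean networks, started from rest, obey a coding theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many random input-output maps appear to produce an output $F$ with probability near $2^{-K(F)}$, where $K$ is the Kolmogorov complexity. Fink derived this law for a deep-layered machine, with exceptions that include functions as simple as parity. We prove it for every nonconstant function, in a machine that repeats one random layer of two-input Boolean rules: Kauffman's critical network, conditioned to start at rest. For $k$ arguments, sufficiently large width $N$ and depth $N^{1/3}\ln N$, the machine settles and computes a given function that depends on $j\ge1$ arguments with probability $N^{-(j+1)/3}\,2^{-K(F)+O(k\log k)}$. The error term is optimal, and the law fails in the frozen phase. The mechanism is that critical networks can contain a universal computer, which reads its program from the length of a wire.

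---

A universal computer fed with coin flips prints $F$ with probability $2^{-K(F)}$, up to a constant factor. This is the coding theorem, and the distribution is Solomonoff's universal prior [1, 2]. Numerical studies suggest that something similar happens in systems that were never built to be computers, such as folding RNA, gene circuits and neural networks with random weights [3–5].

Fink recently found a model in which the effect can be calculated, and proposed that algorithmic probability might arise simply from composing random rules many times [6]. In his deep-layered machine, the probability of a function of $k$ arguments is determined by its Hamming weight. At depths of order $2^k$, this gives $2^{-K(F)+O(k)}$ for almost all functions of each weight.

The exceptions, however, include the functions that Occam's razor is meant to favor. Parity has complexity $O(\log k)$. Yet at every depth it is exactly as likely as any other balanced function, so its probability is at most $2^{-2^k+O(k)}$.

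Can random rules respond to every regularity that an algorithm can describe? Here we prove that they can. We let each node read two nodes of a wide layer, and we repeat the same layer many times. This is Kauffman's random Boolean network [7]. We start it at rest, switch on the arguments, and wait for it to settle. At criticality, for sufficiently large width $N$ and depth a little above $N^{1/3}$, a function that depends on $j\geq1$ of the arguments appears with probability

$$P_N(F)=N^{-(j+1)/3}\,2^{-K(F)+O(k\log k)}.\tag{1}$$

Here $K$ is the true Kolmogorov complexity, with no bound on time or memory. It ranges up to about $2^k$, so the error term is exponentially smaller than the effect.

## Input-output map

Each layer has $N$ nodes. The first $k$ hold the arguments $x=(x_1,\dots,x_k)$ in every layer. Every other node $v$ has two parents $v',v''$, chosen independently and uniformly from all $N$ nodes, and a Boolean rule $f_v$. These are drawn once and reused in every layer:

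$$y_v(t+1)=f_v\big(y_{v'}(t),y_{v''}(t)\big),\qquad y_v(0)=0 .$$

The rules are drawn independently from a distribution $\nu$ on the eight rules with $f(0,0)=0$. Thus nothing moves until an argument is switched on. We assume throughout that each of the eight has positive rational probability. The sensitivity is

$$\chi=\nu\{f(1,0)=1\}+\nu\{f(0,1)=1\}.$$

The machine is *critical* if $\chi=1$ and *frozen* if $\chi<1$.

We say that a machine of depth $n$ *outputs* $F$ if, for every $x$, layer $n+1$ equals layer $n$ and $y_N(n)=F(x)$. We write $P_N(F)$ for the probability of this event. A machine that has not settled has no output, like a program that has not halted.

The uniform distribution $\nu$ is critical, and it gives Kauffman's model at rest. To see this, draw the rules uniformly from all sixteen, fill the bottom layer with fair coins $b_v$, and condition on this layer being a fixed point when $x=0$. Replacing $y_v$ by $y_v\oplus b_v$ gives our machine, with its output flipped by an independent fair coin. For Kauffman's model at rest, the restriction $F(0)=0$ below can therefore be dropped.

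## Simplicity bias

Let $K(F)$ be the prefix complexity of the truth table of $F$, relative to a fixed universal computer.

**Theorem 1.** *Let $\nu$ be critical, and let the depth satisfy $N^{1/3}\ln N\le n\le N^{1/3+o(1)}$. Let $k\ge2$, and let $F$ satisfy $F(0)=0$ and depend on exactly $j\ge1$ of its $k$ arguments. Then eq. (1) holds for all sufficiently large $N$. The implied constant depends only on $\nu$ and the universal computer.*

We prove this and the next two theorems in the *Proof* section.

The power of $N$ in eq. (1) is the cost of connecting the arguments to the output. To remove it, let $\mathcal D$ be the event that the machine outputs a function that depends on all $k$ arguments. The sum of $2^{-K(F)}$ over these functions lies between $2^{-O(\log k)}$ and $1$. So under the conditions of Theorem 1, every one of them satisfies

$$\Pr(F\mid\mathcal D)=2^{-K(F)+O(k\log k)}.\tag{2}$$

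No normalization can improve the error term. The function $x_1\vee(x_2\wedge(x_3\vee\cdots))$ has complexity $O(\log k)$. Permuting its arguments gives $k!/2$ equally likely functions, and one of these has complexity at least $\log_2(k!/2)$.

The law fails as soon as the sensitivity drops below one. A function is *read-once* if it has a formula of two-input rules in which each argument appears once.

**Theorem 2.** *Fix a frozen $\nu$ and $k\ge2$, and let $n\ge k$. Given $\mathcal D$, the output is read-once with probability tending to one as $N\to\infty$.*

For odd $k\geq3$, majority is not read-once, so its conditional probability vanishes despite its low complexity.

What changes at criticality? The part of the network that influences the output then consists of a few gates, joined by chains of about $N^{1/3}$ nodes that merely copy their input. The chains act as wires with random delays, and every such wiring diagram occurs at the same order in $N$. One of these diagrams is a universal computer.

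**Theorem 3.** *For every $k\ge1$ there is a circuit of $O(k)$ two-input gates and two-way forks, with a positive real delay on each wire, that has the following property. For every $F$ with $F(0)=0$, the delay vectors of sum at most one for which the circuit, started from rest, settles with output $F$ have volume at least $2^{-K(F)-O(k\log 2k)}$.*

The circuit does not depend on $F$. Its program is the binary expansion of one rescaled delay, so a program of length $K$ occupies a fraction $2^{-K}$ of the available range. The difficulty is that no two delays can be matched exactly, since that would have volume zero. The computer must nevertheless keep time for arbitrarily long, find unbounded memory in finitely many wires, and stop.

## Generalization

Equation (2) turns simplicity bias into a guarantee about learning. Assume the conditions of Theorem 1, and let the target $F$ depend on all $k$ arguments. Draw $s$ independent examples $(x,F(x))$ from any distribution of $x$. Then draw a machine conditioned on $\mathcal D$ and on fitting the examples.

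A function with error rate above $\varepsilon$ fits the examples with probability at most $e^{-\varepsilon s}$. The functions that fit always have total weight at least $\Pr(F\mid\mathcal D)$. Dividing, as in the classical Occam bound [8], gives

$$\Pr(\text{error}>\varepsilon)\le e^{-\varepsilon s}\,2^{K(F)+O(k\log k)} .$$

So $O\big((K(F)+k\log k)/\varepsilon\big)$ examples suffice at all sufficiently large widths. This number does not grow with the size of the machine, or with the running time of the shortest program for $F$.

## Discussion

Earlier rigorous results on random networks use more limited notions of simplicity. Lefmann and Savický bounded the probability of a function under random formulas in terms of its formula size [9]. De Palma et al. showed that random deep networks are insensitive to bit flips [10]. Buzaglo et al. bounded from below the probability of functions that narrow networks can compute [11].

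Mușat related the minimum weight norm of a looped transformer to $K$ itself, but reported partial negative results for random weights [12]. Ebtekar et al. ask how far learning architectures approach a universal prior as they grow [13]. To our knowledge, Theorem 1 is the first two-sided law in $K$ that covers every nonconstant output of a random Boolean network. Table I compares it with the closest results.

| *Paper* | *System* | *Measure of simplicity* | *Result* |
|---|---|---|---|
| Lefmann and Savický (1997) | Random formulas | Formula size | Upper and lower bounds |
| Mingard et al. (2025) | Neural networks | Lempel–Ziv complexity | Numerical |
| Fink (2026) | Independent dense layers | $K$ | Almost all functions of each weight |
| Mușat (2026) | Looped transformers | $K$ | Minimum weight norm |
| This work | Wide critical networks at rest | $K$ | Every nonconstant output |

TABLE I: **Results that connect networks with simple functions.**

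The scale $N^{1/3}$, and the finite number of relevant nodes with two relevant inputs, were found for the unconditioned Kauffman model by Socolar and Kauffman [14] and Kaufman et al. [15]. We derive the estimates that we need from scratch. Theorems 1 and 2 give a precise form to the old idea that computation emerges at the edge of chaos [16].

Our result has limits. The event $\mathcal D$ is polynomially rare in $N$, and the constant in the error term is large. The required width has no computable bound in terms of $k$. This is unavoidable, since otherwise eq. (1) would let us compute, from $k$ alone, a function of complexity close to $2^k$. We have not treated the chaotic phase $\chi>1$, or networks that do not start at rest.

## Proof

Put $L=N^{1/3}$, and let $\omega$ be the probability of the zero rule. Until the last part we assume $\chi=1$. The positive constants $C$ and $\eta$ depend only on $\nu$ and the universal computer. We take $N$ large in terms of $k$ and any other fixed quantity.

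### 1. Avalanches

A set of nodes *excites* a node if that node's rule is not identically zero after the inputs from outside the set are fixed to 0. The two inputs count as separate variables even if the parents coincide. A set of $t=uN$ nodes excites a given node with probability

$$p_t=\chi u(1-u)+(1-\omega)u^2=u-\omega u^2 .$$

For a set $S$ containing the arguments, let $\bar S$ be the smallest superset of $S$ that contains every node it excites. It depends only on the parents and rules of nodes outside $S$. Write $m=|S|$, $\lambda=m/L$ and $a=a_m=|\bar S|$. Put $\kappa_0=\sqrt{2(1-\omega)}$.

**Lemma 1.** *There is a rational $\kappa\in(\kappa_0,2)$ such that, for fixed $\delta\in(0,1)$ and all $m\le N^{0.7}$,*

$$\mathbb E\,e^{-ma/N}\le Ce^{-\kappa\lambda^{3/2}},\tag{3}$$

$$\Pr(a>\delta L^2)\le4\lambda/\sqrt\delta,\tag{4}$$

$$\Pr(a\le\delta L^2)\le\exp\big(\lambda+\sqrt\lambda-\lambda^{3/2}/\sqrt\delta\big).\tag{5}$$

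*Also, $\Pr(a_k>N^{0.7})\le e^{-N^{0.1}/C}$.*

*Proof.* We use the exploration and the Wald identity familiar from epidemic theory [17]. Examine nodes one at a time, always taking the first unexamined node that lies in $S$ or is excited by the examined nodes. Let $Y_t$ count the nodes outside $S$ excited by the first $t$. Then $a$ is the first $t$ with $m+Y_t=t$. After that time, examine the remaining nodes in order.

Given the past, each unexcited node becomes excited at the next step independently, with probability $(p_{t+1}-p_t)/(1-p_t)$. So $Y_t$ is binomial, with mean at most $t-\omega t^2/N$. Chernoff's bound at $t=\lfloor N^{0.7}\rfloor$ gives the last claim.

The same transition rule shows that, for $z\ge0$,

$$e^{-zY_t}\left(\frac{1-e^{-z}p_t}{1-p_t}\right)^{N-m-Y_t}$$

is a martingale. Stopping it at $t=a$ gives

$$\mathbb E\,e^{zm-\psi}=1,\qquad \psi=za-(N-a)\ln\Big(1+(1-e^{-z})\frac{p_a}{1-p_a}\Big).\tag{6}$$

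With $u=a/N$, the quantity $(N-a)p_a/(1-p_a)$ is at most $a$, and equals $a(1-\omega u+O(u^2))$. Hence, for $z\le1$,

$$\psi\ge\frac{z^2a}{3},\qquad \psi=\big(1+O(z+u)\big)\Big(\frac{z^2a}2+\frac{\omega za^2}N\Big).\tag{7}$$

Taking $z=1/(L\sqrt\delta)$ in the first estimate gives $(1-e^{-1/3})\Pr(a>\delta L^2)\le zm$, which implies eq. (4). Taking $z=\sqrt{\lambda/\delta}/L$ in the second gives $\psi\le\lambda+\sqrt\lambda$ whenever $a\le\delta L^2$, which implies eq. (5).

For eq. (3), write $a=s\sqrt{mN}$ and $z=v\sqrt{m/N}$. Since $ma/N=s\lambda^{3/2}$, we need only treat $s\le2$. For fixed $v$, uniformly in this range,

$$ma/N+zm-\psi=\big(\Phi(s,v)+o(1)\big)\lambda^{3/2},\qquad \Phi(s,v)=s+v-\tfrac12v^2s-\omega vs^2 .$$

For each $s\in[0,2]$ some $v\ge0$ has $\Phi(s,v)>\kappa_0$. Take $v=2$ if $s=0$, and $v=0$ if $s>\kappa_0$. Otherwise take $v=(1-\omega s^2)/s>0$, which gives

$$\Phi=(1-\omega)s+\frac1{2s}+\frac{\omega^2s^3}2>\kappa_0 .$$

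By compactness, there are finitely many values of $v$ and a rational $\kappa\in(\kappa_0,2)$ such that $\max_v\Phi(s,v)>\kappa$ throughout $[0,2]$. So $e^{-ma/N}\le e^{-\kappa\lambda^{3/2}}\sum_ve^{zm-\psi}$ when $s\le2$. Now apply eq. (6). ∎

### 2. Cores

Let $A=\overline{\{1,\dots,k\}}$ be the set of *active* nodes. All other nodes stay at 0. An active node other than an argument is a *relay* if exactly one of its inputs comes from $A$, in which case it copies that input. Otherwise it is a *gate*. A relay has one *link*, pointing to its active parent, and a gate has two ordered links. The *core* of an active node consists of everything reachable from it along links, together with the rules of the gates.

A *circuit* $\Gamma$ is any abstract structure of this kind: relays and gates with nonzero rules, linked to one another and to $j\ge1$ of the arguments, all reachable from a root. Let it have $g$ gates and $r$ relays, and put $m=k+g+r$. Let $\nu(\Gamma)$ be the product of the probabilities of its gate rules. Call it *self-starting* if, beginning with the arguments, its nodes can be added one by one so that each is excited by the earlier ones.

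Breadth-first search from the root orders the nodes and links uniquely. So a circuit has no symmetries, and can be placed in the network, with its root at the output, in $(N-k-1)(N-k-2)\cdots(N-m+1)$ ways.

Fix a placement, and let $S$ consist of its nodes and all $k$ arguments. If it is the core of the output, then $A=\bar S$, so the unused parent of each relay lies outside $\bar S$. Therefore

$$\Pr(\text{this placement is the core}\mid\text{nodes outside }S)\le\nu(\Gamma)\,N^{-2g}\Big(\chi\,\frac{1-a/N}{N}\Big)^{r},\tag{8}$$

with equality if $\Gamma$ is self-starting. By eq. (3), the probability that the core is $\Gamma$ and $|A|\le N^{0.7}$ is at most $CW(\Gamma)$, where

$$W(\Gamma)=\nu(\Gamma)\,N^{-g-1}\exp\big(gN^{-0.3}-\kappa\lambda^{3/2}\big).$$

Of the $q=2g+r$ links met in the search, $g+r-1$ discover a gate or relay and $j$ discover an argument. The other $c=g+1-j$ *return* to a node already discovered.

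**Lemma 2.** *The sum of $W(\Gamma)$ over all circuits with given $j$, $c$ and $m\le N^{0.7}$ is at most*

$$C^kL^{-j-2}\lambda^{2j-2}e^{-\eta c-\eta\lambda^{3/2}}.$$

*In particular, its sum over $c$ and $m$ is at most $2^{O(k\log k)}L^{-j-1}$.*

*Proof.* There are at most $2^k$ choices of arguments and $m^g/g!$ choices of which nodes are gates. Summing over their rules gives $(1-\omega)^g$.

If the $i$th link returns, it has at most $i$ possible targets, and $\sum_{i<q}i\le q^2/2$. The last link either discovers an argument or returns. Adding these two cases, the links can be specified in at most

$$(j+2c)\,q^{j-1}(q^2/2)^c/c!\tag{9}$$

ways. Since $q\le m+g\le 2m$ and $g!\ge c!$, the required sum is at most

$$C^kL^{-j-2}\lambda^{2j-2}e^{-\kappa\lambda^{3/2}}\,\frac{(c+1)X^c}{c!^2},\qquad X=\frac{\kappa_0^2}4\,\lambda^3\Big(1+\frac gm\Big)^2e^{N^{-0.3}}.$$

Choose $\varepsilon>0$ with $(1+\varepsilon)^3\kappa_0<\kappa$, and put $X'=(1+\varepsilon)^2X$. It suffices to show that $X'^c/c!^2\le\exp\big((1+\varepsilon)^3\kappa_0\lambda^{3/2}\big)$ for $c\ge1$. If $g\le\varepsilon m$, this follows from $X'^c/c!^2\le e^{2\sqrt{X'}}$. If $g>\varepsilon m$, then $m<kc/\varepsilon$, so $\lambda^3\le(kc/\varepsilon)^2N^{-0.3}$ and $X'^c/c!^2\le1$.

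The last claim follows from $\int_0^\infty\lambda^{2j-2}e^{-\eta\lambda^{3/2}}d\lambda\le2^{O(k\log k)}$. ∎

To make the whole network settle, we must also control the active nodes outside the core.

**Lemma 3.** *There is a constant $\lambda_0\in(0,1)$ such that, if $|S|\le\lambda_0L$, then with probability at least $1/2$ we have $|\bar S|\le L^2$ and the links within $\bar S\setminus S$ contain no directed cycle.*

*Proof.* Treat all nodes of $S$ as arguments. Any cycle contains a gate, namely its first node to be excited. Suppose that the core of this gate has $b$ nodes outside $S$, of which $g\ge1$ are gates.

There are at most $N^b$ choices of nodes and $b^{g-1}/(g-1)!$ choices of the other gates. Exactly $g+1$ links, including the last, discover no gate or relay. Their positions can be chosen in at most $(2b)^g/g!$ ways. One of them points to the root, so their targets can be chosen in at most $(g+1)(m+b)^g$ ways.

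By eq. (8), each such core occurs together with $|\bar S|\le\delta L^2$ with probability at most $\nu(\Gamma)N^{-b-g}\Pr(a_{m+b}\le\delta L^2)$. Put $\lambda=(m+b)/L$. Summing over the rules and over $g$, the coefficient of $\Pr(a_{m+b}\le\delta L^2)$ is at most

$$\frac1L\sum_{g\ge1}\frac{(g+1)2^g\lambda^{3g-1}}{g!\,(g-1)!}\le\frac{4\lambda^2}{L}e^{3\lambda^{3/2}}.$$

Now sum over $b\le\delta L^2-m$, using eq. (5). The probability that there is a cycle and $|\bar S|\le\delta L^2$ is at most

$$\int_0^\infty4\lambda^2\exp\big(3\lambda^{3/2}+\lambda+\sqrt\lambda-\lambda^{3/2}/\sqrt\delta\big)\,d\lambda+o(1).$$

This is below $1/4$ for a small constant $\delta$. By eq. (4), we may take $\lambda_0=\sqrt\delta/16$. ∎

### 3. The upper bound

The *skeleton* $G$ of a circuit retains its root, arguments, gates, and relays with at least two incoming links. The remaining relays are merged into *wires*, each with an integer length. A circuit determines, and is determined by, its skeleton and these lengths.

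At most $c+1$ relays are retained, so the number of wires satisfies $w\le2g+c+1=3g+2-j$. Call $G$ *generic* if equality holds. In that case

$$L^wN^{-g-1}=L^{-j-1}.\tag{10}$$

A skeleton also makes sense with positive real lengths $d\in\mathbb R^w$. Each wire delays its signal by its length, all signals are 0 at negative times, and the arguments take their values at time 0. This is a system of Boolean delay equations [18]. For integer lengths it reproduces the machine, and rescaling $d$ only rescales time. Let $U_G(F)$ be the set of $d$ for which, for every $x$, all signals are eventually constant and the root ends at $F(x)$.

We can simulate the system by listing the switches that are traveling along wires, and repeatedly delivering the earliest, with ties delivered together. The system settles exactly when the list becomes empty. Each arrival time has the form $v\cdot d$, where $v$ is a vector of nonnegative integers, and the simulation uses $d$ only to compare these times.

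It follows that $U_G(F)$ is a computably enumerable disjoint union of rational polyhedral cones, on each of which the simulation runs identically. Write $|d|$ for the total length, and define

$$\mu(F)=\sum_{G\text{ generic}}\nu(G)\int_{U_G(F)}e^{-\kappa|d|^{3/2}}\,\mathrm d^wd .$$

Then $\mu$ is lower semicomputable, uniformly in $k$ and $F$.

For each $G$, the sets $U_G(F)$ are disjoint. By eq. (10), summing $L^{j+1}W$ over the lengths gives a Riemann sum for $\nu(G)\int e^{-\kappa|d|^{3/2}}$. Lemma 2 and Fatou's lemma therefore show that the sum of $\mu(F)$ over functions of $k$ arguments is at most $2^{O(k\log k)}$.

Levin's coding theorem states that a nonnegative lower semicomputable function on strings, with sum at most one, is at most a constant times $2^{-K}$ [2]. Apply it to $k^{-Ck}\mu$, for a large integer $C$, on the truth tables for all $k\geq2$ together. This gives

$$\mu(F)\le2^{-K(F)+O(k\log k)}.$$

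It remains to show that $\limsup L^{j+1}P_N(F)\le C\mu(F)$. If the machine outputs $F$, its core contains the $j$ arguments on which $F$ depends. By Lemmas 1 and 2, the cases where $|A|>N^{0.7}$ or the core contains further arguments contribute $o(L^{-j-1})$.

By Lemma 2 again, we may bound $c$ and $\lambda$ by large constants, at the cost of an arbitrarily small multiple of $L^{-j-1}$. Finitely many skeletons remain. Those that are not generic contribute $o(L^{-j-1})$. Those with a wire shorter than $\delta L$ contribute a multiple of $L^{-j-1}$ that vanishes with $\delta$.

Consider a remaining length vector $Ld$ that settles with output $F$ by depth $n$. Its simulation tests only the signs of $v\cdot d$ for integer vectors with $\|v\|_1\le2n/(\delta L)+2=N^{o(1)}$. These define $N^{o(1)}$ hyperplanes. Each meets $O(L^{w-1})$ of the cubes $d+[0,1/L)^w$, so only $o(L^w)$ cubes are met. Every other such cube lies entirely in $U_G(F)$. Summing $CW$ over the length vectors gives at most $(C\mu(F)+o(1))L^{-j-1}$, as required.

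### 4. A computer on a circle

We now construct the circuit of Theorem 3. Its memory will be the fine structure of a pulse, which we treat as a circle.

Let $\alpha,\theta\in(0,1)$, with $1,\alpha,\theta$ rationally independent. A *circle automaton* has a cell at each $\phi\in\mathbb R/\mathbb Z$, with left neighbor $\phi-\alpha$ and right neighbor $\phi+\alpha$. Each cell holds a fixed number of bits, initially zero. At each step, a fixed rule updates every cell from:

- the bits of the cells within a bounded number of neighbors;
- three read-only bits, which say whether $\phi$ lies in $[0,\alpha)$, $[0,\theta)$ and $[-\theta,0)$;
- a broadcast that cycles through $x_1,\dots,x_k$, one per step, with an extra bit that announces $x_1$.

At any step, the cells where a given bit equals one form a finite union of half-open arcs, with endpoints in $\mathbb Z\alpha+\mathbb Z\theta$.

**Lemma 4.** *Let $M$ be a Turing machine with input $x$ and access to the binary digits of $\alpha$ and $\theta$. There is a circle automaton with a flag bit, whose rule does not depend on $k,\alpha,\theta$, with two properties. No cell is flagged at step $t$ unless $M$ halts within $t$ steps. If $M$ halts, then from some step on every cell is flagged.*

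*Proof.* We start a computation at every cell and let the computations compete for space. Competing segments are a known device in cellular automata [19]. Here a reflection symmetry protects one competitor.

*Marks.* In its first step the automaton marks every cell, and loads the arcs $[0,\theta)$ and $[-\theta,0)$ onto two tracks. The tracks then move in opposite directions. After $t\ge1$ moves, cell $\phi$ loses its mark if exactly one of the statements

$$\phi+t\alpha\in[0,\theta),\qquad\phi-t\alpha\in[-\theta,0)$$

holds. For $\phi=0$ they always agree, since $t\alpha\not\equiv0,\theta$. For $2\phi\not\equiv0$ they place $t\alpha$ in two different arcs, so they eventually disagree. Thus cell 0 stays marked, while each of the cells $\alpha,2\alpha,\dots$ eventually loses its mark.

*Tapes.* In the first step, every cell also receives a blank tape symbol and a head. Each head runs a machine $M'$, described below, that never moves left of its starting cell. Neighboring cells may be *joined*, and initially none are. Each later step has three phases.

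1. A cell is *claimed* if it is unmarked, it is not joined to its left neighbor, and that neighbor holds a head. A claimed cell loses any head, has its tape symbol blanked, and is cut from its right neighbor.
2. A claimed cell whose left neighbor still holds a head is joined to that neighbor.
3. Each head makes one step of $M'$, unless this would move it between unjoined cells, in which case it waits.

These phases preserve the following property. Each maximal run of joined cells has at most one head. If it has one, its symbols are that head's correct tape contents, and the head has never been beyond the right end of the run. Indeed, phase 1 only removes the leftmost cell of a run, and phase 2 only appends a blank cell with no head.

So every head computes correctly for as long as it survives. Also, it never waits when moving right onto a cell that it has visited before. Cell 0 is never claimed, so its run never loses a cell. Whenever its head needs a new cell, that cell eventually loses its mark and is appended. Hence this head is never blocked forever.

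*The machine $M'$.* It works in stages $s=1,2,\dots$. In stage $s$ it walks across its first $s$ cells and returns. It then crosses them again, at one cell per step, recording the broadcast. If the record announces $x_1$ twice, it knows $x$.

The first two read-only bits of these $s$ cells confine $(\phi,\alpha,\theta)$ to a computable finite union of rational polytopes, where $\phi$ is the starting cell. The machine accepts a digit of $\alpha$ or $\theta$ only if that digit is constant on this set. It then simulates $s$ steps of $M$, abandoning the stage if it needs something that it does not know. If $M$ halts, it raises the flag. Flags persist, and spread to both neighbors at each step. This gives the first property.

Every digit is eventually accepted. To see this, let $(\phi',\alpha',\theta')$ be consistent with $s$ cells. The first read-only bit of cell $i$ is $\lfloor\phi'+i\alpha'\rfloor-\lfloor\phi'+(i-1)\alpha'\rfloor$. Summing over $i$ shows that $|\alpha-\alpha'|\le2/s$.

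Now take a reduced fraction $P/Q$ with $|\alpha-P/Q|<1/Q^2$. For large $s$ this inequality also holds for $\alpha'$. The first $Q$ points $\phi'+i\alpha'$ then lie within $1/Q$ of $Q$ equally spaced points. So their second read-only bits sum to within 3 of $Q\theta'$, and likewise to within 3 of $Q\theta$. Thus $|\theta-\theta'|\le6/Q$, and $Q$ can be arbitrarily large. Since $\alpha$ and $\theta$ are irrational, each digit is eventually determined.

If $M$ halts, some head therefore raises a flag. The flagged set then contains an arc, and finitely many translates of an arc by multiples of $\alpha$ cover the circle. ∎

We apply Lemma 4 to three machines. For $b=0,1$, machine $M_b$ runs the universal prefix computer on the digits of $\theta$. It halts if the result is the truth table of a function $F$ with $F(x)=b$.

Machine $M_2$ simulates the automata of $M_0$ and $M_1$ on the whole circle. It can do so exactly, because it can compare integer combinations of $1,\alpha,\theta$. When it finds a step $t^*$ at which one of their flags covers the circle, it idles for $t^*+3k$ steps and halts.

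Run the three automata side by side, and call their flagged sets $Z_0,Z_1,Z_2$. If the digits of $\theta$ begin with a program for $F$, we obtain:

$(*)$ *$Z_{1-F(x)}$ is always empty. $Z_2$ eventually becomes nonempty, but only after $Z_{F(x)}$ has covered the circle for more than $2k$ steps.*

### 5. A computer made of delays

*Registers.* Consider registers $R_0,\dots,R_{\rho-1}$, each holding a subset of $[-1,2)$. Initially $R_0=[0,u)$ with $u$ near 1, and the others are empty. For small $\beta>0$ and small $\gamma$, we allow these instructions:

- translate a register by $\pm\beta$, $\pm\alpha\beta$, $\pm\theta\beta$ or $\pm\gamma$;
- replace $R_{i\pm1}$ by the symmetric difference $R_{i\pm1}\triangle R_i$;
- replace $R_{i+1}$ by $R_{i+1}\cup(R_i+\gamma)$;
- empty a register, either always or only when a specified argument is 0.

Three symmetric differences swap neighboring registers, and a translation cancels the offset $\gamma$. So we can copy any register and form any union or symmetric difference, and hence any intersection or difference.

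We can form $I=R_0\setminus(R_0+\beta)=[0,\beta)$, which we identify with the circle. Rotation by $\pm\alpha$ is

$$R\mapsto\big((R\pm\alpha\beta)\cup(R\pm\alpha\beta\mp\beta)\big)\cap I .$$

The read-only arcs are $I\setminus(I+\alpha\beta)$ and $I\setminus(I\pm\theta\beta)$. A broadcast bit is $I$ or $\emptyset$.

Store each bit of our automaton in a register, with $Z_b$ in $R_{b+1}$. Then $k$ steps of the automaton are performed by a fixed list of $J=O(k)$ instructions on $\rho=O(1)$ registers. We call this list a *round*, and arrange that it restores $R_0$ and empties the scratch registers. Put $\epsilon=10^{-3}/(J+\rho)$. If $\beta$, $|\gamma|$ and $|u-1|$ are below $\epsilon$, all sets remain in $[-1,2)$.

*Lines.* As in a delay-line memory, the registers travel one behind another in a single signal $B$. This signal is fed back to itself through six lines, with delays

$$d_1\in10\rho+(0,\epsilon),\qquad d_2,d_3\in10\rho+10+(0,\epsilon),$$

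$$d_4=d_1+\beta,\qquad d_5=d_1+\alpha\beta,\qquad d_6=d_1+\theta\beta,$$

where $\beta\in(\epsilon/2,\epsilon)$. These are six free parameters. Put $\sigma=d_2-d_1$ and $\gamma=d_3-d_2$.

A *frame* starting at time $t$ represents each register $R_i$ by setting $B=1$ on $t+i\sigma+R_i$. To execute an instruction, we send all registers through one *carrier* line $l$, so that the next frame starts at $t+d_l$. We make an exception for one register $R_i$:

| *Instruction* | *Carrier* | *Exception for $R_i$* |
|---|---|---|
| Translate $R_i$ by $d_{l'}-d_l$ | $l$ | Uses line $l'$ instead |
| $R_{i+1}\leftarrow R_{i+1}\triangle R_i$ | 1 | Also uses line 2 |
| $R_{i-1}\leftarrow R_{i-1}\triangle R_i$ | 2 | Also uses line 1 |
| $R_{i+1}\leftarrow R_{i+1}\cup(R_i+\gamma)$ | 1 | Also uses line 3 |
| Empty $R_i$ | 1 | Blocked, always or when the argument is 0 |

Lines 1 and 2 are combined by exclusive or, and the rest by or. Each instruction is then exact, because the register spacing and all translations are defined by the delays themselves.

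*Equations.* The *nominal* value of a time is its value at $\epsilon=0$. Write $\langle z\rangle_\tau$ for the signal $z$ delayed by a parameter in $(\tau,\tau+\epsilon)$. Write $\langle z\rangle$ for $z$ delayed by a parameter in $(\epsilon/4,\epsilon/2)$. Every occurrence has its own parameter.

Let $\tau^*$ be the nominal duration of a round. From a clock signal $h$ we form masks $\Xi_\tau$ and taps $T_i$:

$$\Xi_\tau=\bigvee_{i=-4}^4\langle h\rangle_{\tau-1+i/2},\qquad T_i=\langle B\rangle_1\wedge\Xi_{\tau^*+10i+1}.$$

Let $\Lambda_l(t)=B(t-d_l)\wedge\bigvee\Xi_\tau(t)$, with one mask for each use of line $l$ by a register during a round. Here $\tau$ is the nominal time at which the register leaves the line, measured from the start of the round. If the use is conditional on $x_i=1$, its mask is replaced by $\Xi_\tau\wedge\langle x_i\rangle_1$. The complete system is

$$\begin{aligned}
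s&=\langle x_1\rangle_1\vee\dots\vee\langle x_k\rangle_1,\\
p&=\langle s\rangle_1\oplus\langle s\rangle_2,\\
h&=\langle p\rangle_2\vee T_0,\\
B&=\big(\langle p\rangle_1\vee(\Lambda_1\oplus\Lambda_2)\vee\Lambda_3\vee\dots\vee\Lambda_6\big)\wedge\neg\langle H_2\rangle_1,\\
H_0&=T_1\vee\langle H_0\rangle\vee\langle H_0\rangle,\\
H_1&=\big(T_2\wedge\neg\langle H_0\rangle_1\big)\vee\langle H_1\rangle\vee\langle H_1\rangle,\\
H_2&=T_3\vee\langle H_2\rangle\vee\langle H_2\rangle .
\end{aligned}\tag{11}$$

For $k=1$ we write the single term of $s$ twice. The output is $\langle H_1\rangle_1$.

*Running.* If $x=0$, all signals stay at 0. Otherwise $p$ is a single pulse, whose width $u$ is within $\epsilon$ of 1. It creates the first frame and, about one time unit later, the first clock pulse.

Suppose that a round starts at time $t$ and its clock pulse starts within $\epsilon$ of $t+1$. This pulse opens $\Xi_\tau$ on an interval that contains $t+\tau+[-1.9,2.9]$ and lies in $t+\tau+[-2.1,3.1]$. Within a round, all times measured from $t$ are within $0.1$ of their nominal values, and different registers start more than 9 apart. So each mask passes the whole of its register and nothing else.

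The round is therefore executed exactly, and at its end $T_i$ carries $R_i$. In particular, $T_0$ supplies the next clock pulse. Timing errors do not accumulate, because this pulse is cut from the data stream itself. All delays are positive, so eq. (11) has a unique solution. It agrees with this description until one time unit after $H_2$ first becomes 1.

*Stopping.* Each $H_b$ is a latch. If its two feedback delays are $\tau$ and $\tau'$, it equals 1 exactly on the support of its input plus $\mathbb N\tau+\mathbb N\tau'$. An input pulse of length $\beta>\tau$ therefore sets it to 1 at once and forever. For almost all delays $\tau/\tau'$ is irrational, so the gaps in $\mathbb N\tau+\mathbb N\tau'$ tend to zero. Then any input pulse, however short, eventually sets it to 1 forever.

Suppose that $\theta$ begins with a program for $F$. By $(*)$, the latch $H_{F(x)}$ receives a pulse of length $\beta$ at least a full round before $H_2$ receives anything. If $F(x)=1$, the output is now 1 forever. If $F(x)=0$, then $H_1$ has received nothing and its input is now blocked forever. In either case, no later disturbance can change the output.

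Next $H_2$ receives a pulse, and eventually becomes 1 forever. This may corrupt the registers on the way, but in the end $B$ is 0. Then so are the clock, masks and taps. Each latch either has never received a pulse or ends at 1. So the system settles with output $F(x)$.

*The skeleton.* Realize each binary operation in eq. (11), with $\Xi_\tau$, $T_i$ and $\Lambda_l$ written out at each use, by one gate. The four rules used are $\vee$, $\wedge$, $\oplus$ and $\wedge\neg$, all of which vanish at $(0,0)$. Distribute each argument, and each signal on the left of eq. (11), to its occurrences through a chain of two-way forks. A fork is a relay with two incoming links. Add one more relay as the root.

Every node is reachable from the root. Each gate and argument has one incoming link, so counting links shows that there are $g+1-k$ forks. Hence there are $w=3g+2-k=O(k)$ wires, and this skeleton $G_k$ is generic.

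It is also self-starting. The arguments excite $s$ and $p$, and then $h$ and $B$. These excite the masks and taps, and then the latches. After that, every remaining gate and fork is excited in turn.

Each occurrence in eq. (11) has a private wire, the one that enters the node where it is used. Its delay is the length of this wire plus the lengths of some wires that are not private. Give every wire that is not private any length in $(0,\epsilon/10w)$. The private lengths are then positive, and differ from the delays by a translation, which preserves volume.

Choosing the parameters in turn, each ranges over an interval of length at least $\epsilon/10w$. Requiring $\theta$ to begin with a shortest program for $F$ multiplies the range of $d_6$ by $2^{-K(F)}$. The irrationality conditions remove a null set. So $U_{G_k}(F)$ contains a set of volume $2^{-K(F)}(\epsilon/10w)^w$ on which $|d|\le Ck^2$. Dividing all lengths by $Ck^2$ proves Theorem 3. ∎

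### 6. The lower bound

Apply Theorem 3 to the restriction of $F$ to its $j$ essential arguments, whose complexity is at most $K(F)+O(1)$. After rescaling, the part of $U_{G_j}(F)$ with $|d|\le\lambda_0/2$ has volume $V\ge2^{-K(F)-O(k\log k)}$. Finitely many of its cones carry more than half of this volume, and on these the settling time is bounded by some $T$ independent of $N$.

For large $N$ there are therefore at least $VL^w/2$ integer length vectors that settle with output $F$ by depth $(T+1)L$. Each gives a self-starting circuit with $m\le\lambda_0L$, which has $(1-o(1))N^{g+r-1}$ placements.

If $a\le L^2$, then $(1-a/N)^r\ge1/4$. So by eq. (8) and Lemma 3, a given placement is the core, with no cycle among the other active nodes, with probability at least $\nu(G_j)N^{-2g-r}/8$. These events are disjoint. By eq. (10), their total probability is at least

$$\tfrac1{20}\,\nu(G_j)\,V\,L^{-j-1}\ge L^{-j-1}\,2^{-K(F)-O(k\log k)}.$$

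By Lemmas 1 and 2 and a union bound over nodes, the probability that any active node has a core of more than $\frac12L\ln N$ nodes is smaller than every power of $N$. Discard this event. Every path of links outside the core of the output now has length at most $\frac12L\ln N$. The whole network therefore settles by depth $(T+1)L+\frac12L\ln N\le n$. This completes the proof of Theorem 1. ∎

### 7. The frozen phase

Now let $\chi<1$, and let constants also depend on $k$. Since $p_t\le\chi u+u^2$, Chernoff's bound again makes $|A|>N^{0.7}$ less likely than every power of $N$.

By eqs. (8) and (9), the cores with all $k$ arguments and given $c$ and $m$ have total probability at most

$$CN^{-k}m^{2k-2}\chi^m\,\frac{c+1}{c!^2}\Big(\frac{2m^3}{\chi N}\Big)^c .$$

The sum over $c\ge1$ is at most $CN^{-k-1}m^{2k+1}\chi^me^{C\sqrt{m^3/N}}$. For $m\le N^{0.7}$ we have $\sqrt{m^3/N}\le mN^{-0.15}$, so the sum over $m$ is $O(N^{-k-1})$. A core with $c=0$ is a tree, and computes a read-once function.

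On the other hand, take a tree of $k-1$ or-gates on the $k$ arguments. It excites no other node with probability $(1-p_{2k-1})^{N-2k+1}\ge1/C$, and the machine then settles by depth $k$. Summing eq. (8) over its placements gives $\Pr(\mathcal D)\ge N^{-k}/C$. Dividing proves Theorem 2. ∎
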